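# Protection Against Reconstruction Is Gaussian Noise in a Random Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local differential privacy with a large privacy parameter is often justified on the ground that it stops an onlooker with a diffuse prior from reconstructing a high-dimensional record. We ask the converse question: what follows from protection against reconstruction alone? We show that any message from which a unit vector cannot be recovered to correlation $a$ hides a random linear attribute of that vector as well as Gaussian noise does, at any signal-to-noise ratio above $a^2/(1-a^2)$. The mechanism is otherwise arbitrary, and the noise level is sharp. When the reconstruction probability is exponentially small in the dimension $k$, the error in the comparison is superpolynomially small.

We use this to determine what $n$ protected users can convey without interaction. The minimax error for evaluating the risk of a linear model is asymptotic to $\frac{\pi}{2}\sqrt{(1-a^2)/(a^2k\log n)}$, and the minimax excess risk for fitting one has the same order. Protection against reconstruction therefore makes interaction necessary by itself. We also obtain the exact constant under local differential privacy with large $\varepsilon$.

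## 1 Introduction

Federated systems fit models to data that remain on users' devices, and each device randomizes what it sends. The usual requirement on the randomizer $M$ is $\varepsilon$-local differential privacy:
$$
\mathbb P(M(x)\in A)\le e^{\varepsilon}\,\mathbb P(M(x')\in A)\qquad\text{for all }x,x',A. \tag{1}
$$
High-dimensional learning under (1) calls for a large $\varepsilon$, and the usual reading of (1) through hypothesis tests then says little.

Bhowmick, Duchi, Freudiger, Kapoor, and Rogers [3] propose another reading. They consider an onlooker with a diffuse prior on a unit vector $X\in\mathbb R^k$, and show that (1) prevents the onlooker from reconstructing $X$ until $\varepsilon$ is of order $k$. For this regime they design the mechanism PrivUnit, whose tuned version has the least variance among unbiased locally private mechanisms [1].

We are interested in the reverse implication. Protection for all priors supported on two records is known to imply differential privacy [2], but this assumes the informed adversary that [3] sets aside. Protection under one diffuse prior looks much weaker. A message that lists a tenth of the coordinates of a uniform $X$ has infinite $\varepsilon$ and infinite mutual information. Yet an estimator reaches correlation $1/2$ with $X$ only with exponentially small probability. Does such a guarantee say anything precise about individual attributes of $X$? Can a designer who asks for nothing more obtain better utility?

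The second question is most pressing in one-shot learning, where each user reports once, before any model exists. Smith, Thakurta, and Upadhyay [19] ask whether locally private learning needs interaction. For convex Lipschitz linear models at constant $\varepsilon$, Wang et al. [21] attain excess risk $\alpha$ in one shot with $k\exp(\tilde O(\alpha^{-3}))$ users. Dagan and Feldman [7] show that $\exp(\Omega(\alpha^{-0.19}))$ users are necessary in high dimension; see also [12]. Their reduction to statistical queries loses a factor exponential in $\varepsilon$ or in the message length. It does not apply to mechanisms that only prevent reconstruction.

### 1.1 Our approach and results

Suppose that no estimator based on a message $Z$ has correlation $a$ with $X$, except with tiny probability. Let $W$ be an independent standard Gaussian vector, so that the attribute $\langle W,X\rangle$ is standard normal. Theorem 1 shows that, for every $b>a$, the pair $(W,Z)$ is up to a negligible error a post-processing of
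$$
\langle W,X\rangle+\mathsf N\Big(0,\frac{1-b^2}{b^2}\Big).
$$
Thus protection against reconstruction implies a distributional form of Gaussian differential privacy [10] in a random direction. The statement holds for every prior on the sphere, and PrivUnit shows that it fails for $b<a$.

In Section 3 we use this result to reduce one-shot learning to one-dimensional Gaussian deconvolution. In Section 4 we give a matching mechanism. Together they yield the exact minimax constant for evaluating linear models and the minimax rate for fitting them (Theorem 2). The optimal mechanism is locally differentially private, so relaxing (1) to the protection it implies does not improve even the leading constant of the evaluation error.

### 1.2 Why a central limit theorem is not enough

Random projections of a weakly correlated high-dimensional distribution are approximately Gaussian [20, 9, 4, 18]. In the same vein, quantization by a random spherical code resembles additive Gaussian noise [16]. These results are the closest to Theorem 1 that we know, but two difficulties prevent us from using them.

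First, the posterior of $X$ given an arbitrary protected message may have many clusters and strong correlations. We split it into sub-Gaussian pieces, in the spirit of Eldan's measure decompositions [13].

Second, the errors in those theorems are polynomially small, and an analyst with polynomially many users can detect errors of that size. We therefore approximate the projected posterior by a *mixture* of Gaussians of slightly smaller variance. Fourier inversion suggests a mixing measure, but that measure is signed. The main step is to show that its negative part is negligible.

*Notation.* We write $\varphi_\sigma$ for the density of $\mathsf N(0,\sigma^2)$, $\varphi=\varphi_1$, and $\hat\mu(\xi)=\int e^{i\xi s}\mu(ds)$. The total mass of $|\mu|$ is $\|\mu\|_1$. The letters $c,C$ denote positive numerical constants. Messages lie in standard Borel spaces, and we choose conditional laws and maximizers measurably.

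## 2 From reconstruction protection to Gaussian privacy

### 2.1 Reconstruction breaches

Let $X$ be a random vector in $\mathbb S^{k-1}$, and let $Z$ be a message jointly distributed with it. The vector $X$ may be a normalized feature of a larger record.

**Definition 1.** The message $Z$ is *$(a,p)$-protected* if $\mathbb P(\langle X,v\rangle\ge a\mid Z=z)\le p$ for all $z$ and all unit vectors $v$.

This is the definition of [3] for Euclidean loss at radius $\sqrt{2-2a}$. We need only its averaged consequence:
$$
\mathbb P\big(\langle X,v(Z)\rangle\ge a\big)\le p\qquad\text{for every estimator }v(\cdot)\text{ with values in }\mathbb S^{k-1}. \tag{2}
$$
The forward implication is the following.

**Lemma 1** ([3, Proposition 1]). *Let $X$ be uniform on $\mathbb S^{k-1}$, with $k\ge4$, and let $\sqrt{2/k}\le a\le1$. If $M$ satisfies (1), then $M(X)$ is $(a,p)$-protected with $p=e^{\varepsilon}(1-a^2)^{(k-1)/2}$.*

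### 2.2 A Gaussian representation

Our main result is a converse.

**Theorem 1.** *Let $0<a<b<1$ and $0<p<1$, and suppose that $(X,Z)$ satisfies (2). Let $W\sim\mathsf N(0,I_k)$ be independent of $(X,Z)$. On an enlarged probability space there are standard normal variables $U$ and $G$, with $G$ independent of $(U,W,Z)$, such that*
$$
\mathbb E\Big|\langle W,X\rangle-bU-\sqrt{1-b^2}\,G\Big|\le\delta:=C\exp\Big(-c\Big[(b^2-a^2)^2\log\frac1p\Big]^{1/3}\Big).
$$

A fraction $1-b^2$ of the attribute's variance is thus carried by a Gaussian variable about which the onlooker knows nothing.

To express this as a privacy guarantee, we reweight the attribute by a function $g\ge0$. The onlooker's view then has the unnormalized law
$$
Q_g(A)=\mathbb E\big[g(\langle W,X\rangle)\,\mathbf 1\{(W,Z)\in A\}\big].
$$

**Corollary 1.** *In the setting of Theorem 1, let $\tau=\sqrt{1-b^2}/b$. There is a single Markov kernel $K$ such that, for every $B$-Lipschitz function $g\ge0$,*
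$$
\big\|Q_g-K\big((g\varphi)*\varphi_\tau\big)\big\|_1\le B\delta .
$$

*Proof.* Let $S=bU+\sqrt{1-b^2}\,G$. Replacing $\langle W,X\rangle$ by $S$ changes $Q_g$ by at most $B\delta$. The pair $(S,U)$ is Gaussian with correlation $b$, so $U/b$ equals $S$ plus independent $\mathsf N(0,\tau^2)$ noise. Since $\mathbb E[g(S)\mid U,W,Z]=\mathbb E[g(S)\mid U]$, we may take $K$ to be the conditional law of $(W,Z)$ given $U/b$. ∎

For example, consider two hypotheses under which the attribute has densities $g_0\varphi$ and $g_1\varphi$, one a translate of the other by $\Delta$. Up to $B\delta$, they are at least as hard to distinguish as $\mathsf N(0,1)$ and $\mathsf N(\Delta/\tau,1)$. The rest of the record is random in this statement, as in distributional definitions of privacy [15].

Three examples show which features of Theorem 1 are necessary.

(i) *The noise level is sharp.* Let $X$ be uniform, fix $0<\gamma<a$, and let $Z$ be uniform on the cap $\{z:\langle z,X\rangle\ge\gamma\}$. This is PrivUnit with all its mass on the cap. The posterior is uniform on a cap, so $Z$ is $(a,e^{-\Omega(k)})$-protected. Moreover, $\mathbb E[\langle W,X\rangle\langle W,Z\rangle]\ge\gamma$. A representation with $\delta\to0$ bounds this expectation by $b+o(1)$, because all the variables have bounded fourth moments. Hence $b\ge\gamma$.

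(ii) *The direction must be random.* A message satisfying (2) may contain a fixed coordinate of $X$ in the clear.

(iii) *Some error is unavoidable.* Let $X$ be uniform on $N$ orthonormal vectors and let $Z$ be empty. Then (2) holds with $p=1/(a^2N)$. Given $W$, the attribute takes only $N$ values, so the error is at least $c\sqrt{1-b^2}/N$.

### 2.3 Proof of Theorem 1

Call a probability measure $\mu$ on the sphere, with mean $m$, *$t$-concentrated* if
$$
\int e^{\langle u,x-m\rangle}\mu(dx)\le e^{\|u\|^2/(2t)}\qquad\text{for all }u\in\mathbb R^k .
$$
We first split a protected posterior into such measures.

**Lemma 2.** *Let $t\ge1$, and suppose that $\mu\{x:\langle x,v\rangle\ge a\}\le e^{-4t}$ for all unit vectors $v$. Apart from a remainder of mass at most $e^{-t}$, the measure $\mu$ is a finite mixture of $t$-concentrated measures whose means have norm at most $a+2/\sqrt t$.*

*Proof.* For any probability measure $\nu$ on the sphere, let $\Lambda(v)=\log\int e^{\langle v,x\rangle}d\nu$. Let $v^*$ maximize $\Lambda(v)-\|v\|^2/(2t)$, and define $d\nu^*=e^{\langle v^*,x\rangle-\Lambda(v^*)}d\nu$. The mean of $\nu^*$ is $m=\nabla\Lambda(v^*)=v^*/t$. Maximality gives
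$$
\Lambda(v^*+u)-\Lambda(v^*)-\langle u,m\rangle\le\|u\|^2/(2t),
$$
so $\nu^*$ is $t$-concentrated. Also $\|v^*\|\le t$ and $\Lambda(v^*)\ge0$, so $\nu^*\le e^t\nu$. Therefore $\nu=e^{-t}\nu^*+(1-e^{-t})\nu'$ for a probability measure $\nu'$.

Start from $\mu$, and repeat this step on the remainder until its weight is at most $e^{-t}$. Each extracted piece has weight at least $e^{-2t}$, so it gives every cap $\{\langle x,v\rangle\ge a\}$ mass at most $e^{-2t}\le e^{-2}$. Suppose that its mean satisfied $\|m\|>a+2/\sqrt t$. A Chernoff bound would then give the complement of the cap centered at $m/\|m\|$ mass at most $e^{-2}$ as well, which is impossible. ∎

The next lemma is the main step. We write $\mu_w$ for the law of $\langle w,X\rangle$ when $X\sim\mu$.

**Lemma 3.** *Let $0<\eta\le1$ and $0<b<1$, and let $J\ge1$ be an integer with $(70J)^3\le\eta^2t$. Let $\mu$ be $t$-concentrated, with mean satisfying $\|m\|^2\le b^2-\eta/2$. There are probability measures $\nu_w$ on $\mathbb R$, with $\mathbb E\int s^2\nu_W(ds)\le C$, such that for every real $\xi$,*
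$$
\mathbb E\big|\hat\mu_W(\xi)-\hat\nu_W(\xi)e^{-(1-b^2)\xi^2/2}\big|\le Ce^{-J/4},\qquad
\big|\mathbb E\,\hat\nu_W(\xi)-e^{-b^2\xi^2/2}\big|\le Ce^{-J/4}. \tag{3}
$$

We prove it in Appendix A.1. A smoothing argument converts (3) into bounds on the Wasserstein distance $\mathcal W_1$.

**Lemma 4.** *Let $\mu,\nu$ be random probability measures on $\mathbb R$ with $\mathbb E\int s^2\,d(\mu+\nu)\le C_0$. If $0<h\le1$ and $\sup_\xi\mathbb E|\hat\mu(\xi)-\hat\nu(\xi)|\le h^4$, then $\mathbb E\,\mathcal W_1(\mu,\nu)\le(C_0+5)h$.*

*Proof.* Convolution with $\varphi_h$ moves each measure by at most $h$. By Fourier inversion, the resulting densities satisfy $\mathbb E|f(s)-g(s)|\le h^3$. Their distance is at most $\int|s|\,|f-g|\,ds$. In expectation, the region $|s|\le1/h$ contributes at most $h$, and its complement at most $h(C_0+2)$. ∎

We now prove the theorem. Set
$$
\eta=b^2-a^2,\qquad\sigma^2=1-b^2,\qquad t=\tfrac18\log\tfrac1p,\qquad J=\lfloor(\eta^2t)^{1/3}/70\rfloor .
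$$
It suffices to obtain error $Ce^{-J/16}$. We may assume that $J$ exceeds any given numerical constant, since independent $U$ and $G$ give error at most $2$.

Let $\mu^z$ be the law of $X$ given $Z=z$. Apply (2) to the estimator that selects a heaviest cap. By Markov's inequality, $\mu^z$ satisfies the hypothesis of Lemma 2 outside a set of messages of probability at most $e^{-4t}$. Each resulting piece has $\|m\|^2\le a^2+4/\sqrt t\le b^2-\eta/2$, so Lemma 3 applies to it.

Define $\nu^z_w$ by mixing the measures from Lemma 3 with the weights from Lemma 2. Use a point mass at $0$ for the remainder and for exceptional messages. Since $t\ge J$, both bounds in (3) hold for $\mu^Z_W$ and $\nu^Z_W$, with expectations over $(W,Z)$. Lemma 4 gives
$$
\mathbb E\,\mathcal W_1\big(\mu^Z_W,\ \nu^Z_W*\varphi_\sigma\big)\le Ce^{-J/16},\qquad
\mathcal W_1\big(\mathbb E\,\nu^Z_W,\ \mathsf N(0,b^2)\big)\le Ce^{-J/16}.
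$$

Conditionally on $(W,Z)$, couple $\langle W,X\rangle$ optimally with $U_0+\sigma G$, where $(U_0,G)$ has conditional law $\nu^Z_W\otimes\mathsf N(0,1)$. Then $G$ is independent of $(U_0,W,Z)$. Finally, using only $U_0$ and fresh randomness, couple $U_0$ optimally with $bU$, where $U$ is standard normal. The variable $G$ remains independent of $(U,W,Z)$, and the triangle inequality completes the proof. ∎

## 3 Applications in one-shot federated learning

### 3.1 Evaluating and fitting linear models

Each of $n$ users holds an independent draw $(X_i,Y_i)$ from an arbitrary distribution $P$ on $\mathbb S^{k-1}\times\{0,1\}$. A *loss* is a function $\ell:[-1,1]\times\{0,1\}\to[-2,2]$ that is $1$-Lipschitz in its first argument. The risk of a model $\theta$ in the unit ball is
$$
L(\theta)=\mathbb E_P\,\ell(\langle\theta,X\rangle,Y).
$$

A *one-shot protocol* fixes mechanisms $M_1,\dots,M_n$ in advance, possibly using public randomness, and the server receives the messages $M_i(X_i,Y_i)$. The protocol is $(a,p)$-protected if $M_i(X,y)$ satisfies Definition 1 for uniform $X$, for every user $i$, label $y$, and value of the public randomness. No other privacy is required. In particular, labels may be published.

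For a class of protocols, define
$$
\mathfrak E=\inf\ \sup_{P,\ell,\theta}\mathbb E\big|\hat L(\theta)-L(\theta)\big|,\qquad
\mathfrak R=\inf\ \sup_{P,\ \ell\text{ convex}}\Big(\mathbb E L(\hat\theta)-\min_{\|\theta\|\le1}L(\theta)\Big).
$$
The infima range over the protocols in the class and over the server's estimators. The server is told $\ell$, and in the first problem $\theta$, after the messages are sent.

**Theorem 2.** *Let $k\to\infty$ with $n\ge k^2$, and consider either of the following classes of one-shot protocols.*

*(i) The $(a,p)$-protected protocols, where $a\in(0,1)$ is fixed and $\log^3n\ll\log\frac1p\ll k$. Set $\varrho^2=\dfrac{1-a^2}{a^2k}$.*

*(ii) The $\varepsilon$-locally differentially private protocols, where $\log^3n\ll\varepsilon=O(k)$. Set $\varrho^2=\dfrac1{k(e^{2\varepsilon/k}-1)}$.*

*Then*
$$
\mathfrak E=(1+o(1))\,\frac\pi2\,\frac{\varrho}{\sqrt{\log n}},\qquad
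(c-o(1))\frac{\varrho}{\sqrt{\log n}}\le\mathfrak R\le(2\pi+o(1))\frac{\varrho}{\sqrt{\log n}} .
$$

Here $u\ll v$ means $u=o(v)$. When $\varepsilon\ll k$, part (ii) reads $\mathfrak E\sim\pi/\sqrt{8\varepsilon\log n}$.

Under the uniform prior, a unit-norm model has scores of size $k^{-1/2}$. Relative to this scale, the one-shot error in (i) decreases only as $1/\sqrt{\log n}$. In contrast, projected stochastic gradient descent with PrivUnit has excess risk $O(\sqrt{k/(n\varepsilon)})$ for $1\le\varepsilon\le k$, by the norm bound of [3]. By Lemma 1, an interactive protocol with the protection required in (i) therefore achieves $O(1/(a\sqrt n))$.

### 3.2 Lower bounds

Both lower bounds in Theorem 2 come from the next proposition.

**Proposition 1.** *Fix $a\in(0,1)$, and let $n\to\infty$ with $\log^3n\ll\min\{k,\log\frac1p\}$. For $(a,p)$-protected protocols and $\varrho^2=(1-a^2)/(a^2k)$,*
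$$
\mathfrak E\ge\Big(\frac\pi2-o(1)\Big)\frac{\varrho}{\sqrt{\log n}},\qquad
\mathfrak R\ge(c-o(1))\frac{\varrho}{\sqrt{\log n}}.
$$
*The second bound holds for the single loss $\ell(s,y)=|s-y|$.*

The proof is in Appendix A.2. As in [7], we use two populations that differ along a direction unknown to the mechanisms. Their densities differ only at high frequencies, as in classical lower bounds for deconvolution [6, 14]. Corollary 1 shows that no protected message preserves those frequencies.

## 4 An optimal one-shot mechanism

Theorem 1 suggests adding Gaussian noise to the record. To obtain pure differential privacy, we discard the rare outputs with a large likelihood ratio; conversions of this kind appear in [5].

Fix $\beta\in(0,1)$ and define $\gamma\in(0,1)$ by $\frac k2\log\frac1{1-\gamma^2}=(1-\beta)\varepsilon$. Let
$$
q=\mathsf N(0,I_k/k)\otimes\mathrm{Uniform}\{0,1\},\qquad
q_{x,y}=\mathsf N\big(\gamma x,(1-\gamma^2)I_k/k\big)\otimes\delta_y .
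$$

> **Algorithm 1.** Given $(x,y)$, draw $\omega\sim q_{x,y}$ and toss a fair coin. Release $\omega$ if the coin shows heads and $\frac{dq_{x,y}}{dq}(\omega)\le e^\varepsilon-2$. Otherwise release a fresh draw from $q$.

### 4.1 Privacy analysis

**Lemma 5.** *For all sufficiently large $\varepsilon$, depending on $\beta$, Algorithm 1 satisfies (1). Its output is within total variation distance $2e^{-\beta^2\varepsilon/64}$ of $\frac12(q+q_{x,y})$.*

*Proof.* The density of the output with respect to $q$ lies in $[\frac12,\frac12e^\varepsilon]$, which gives (1).

Write the first component of $\omega$ as $\gamma x+\sqrt{(1-\gamma^2)/k}\,G$, with $G\sim\mathsf N(0,I_k)$. Then
$$
\log\frac{dq_{x,y}}{dq}(\omega)=\log2+(1-\beta)\varepsilon+\frac{\gamma^2}2\big(k-\|G\|^2\big)+\gamma\sqrt{k(1-\gamma^2)}\,\langle x,G\rangle .
$$
We have $\gamma^2k\le2\varepsilon$ and $\mathbb P(k-\|G\|^2\ge u)\le e^{-u^2/(4k)}$. Hence each of the last two terms exceeds $\beta\varepsilon/4$ with probability at most $e^{-\beta^2\varepsilon/64}$. Outside these events the ratio is at most $2e^{(1-\beta/2)\varepsilon}\le e^\varepsilon-2$. ∎

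### 4.2 Bias and variance

The server approximates the loss by a trigonometric polynomial and inverts the Gaussian smoothing. This inversion is classical, and Dufraiche et al. [11] also apply it to locally private examples.

We use two facts from approximation theory [8].

- *The Favard–Akhiezer–Krein theorem.* Every $1$-Lipschitz, $2\pi$-periodic function is uniformly within $\pi/(2N)$ of a trigonometric polynomial $F$ of degree less than $N$.
- *Bernstein's inequality.* Every trigonometric polynomial of degree at most $N$ satisfies $\|F'\|_\infty\le N\|F\|_\infty$.

**Proposition 2.** *Let $k\to\infty$, $n\ge k^2$, and $\log n\ll\varepsilon=O(k)$. Set $\varrho_\beta^2=(1-\gamma^2)/(\gamma^2k)$. From the messages of Algorithm 1, the server can achieve evaluation error $(\frac\pi2+o(1))\varrho_\beta/\sqrt{(1-\beta)\log n}$ and excess risk $(2\pi+o(1))\varrho_\beta/\sqrt{\log n}$.*

*Proof.* By Lemma 5 we may treat each message $(Z_i,Y_i')$ as a draw from $\frac12(q+q_{X_i,Y_i})$. The coupling fails with probability $n^{-\omega(1)}$, which is negligible once reported estimates are clipped to $[-2,2]$.

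Extend $\ell(\cdot,y)$ to a $1$-Lipschitz, $2\pi$-periodic function by linear interpolation, and let $F_y$ be its approximant of degree less than $N$. A Taylor expansion with step $1/N$ and Bernstein's inequality give $\|F_y'\|_\infty\le1+\pi+\frac12\|F_y'\|_\infty$. Thus $\|F_y'\|_\infty\le9$. Define
$$
\tilde F_y=\sum_{j\ge0}\frac{(-\varrho_\beta^2/2)^j}{j!}F_y^{(2j)},\qquad D=e^{\varrho_\beta^2N^2/2}.
$$
Then $\tilde F_y*\varphi_{\varrho_\beta}=F_y$, and Bernstein's inequality gives
$$
\|\tilde F_y\|_\infty\le4+9D/N,\qquad\|\tilde F_y'\|_\infty\le9D .
$$

The server draws independent standard normal variables $G_i$. It sets $V_i=(Z_i/\gamma,\varrho_\beta G_i)$ and $\bar\theta=(\theta,\sqrt{1-\|\theta\|^2})$. Under $q_{x,y}$, the variable $\langle\bar\theta,V_i\rangle$ has law $\mathsf N(\langle\theta,x\rangle,\varrho_\beta^2)$. Therefore
$$
\hat L(\theta)=\frac2n\sum_{i=1}^n\tilde F_{Y_i'}(\langle\bar\theta,V_i\rangle)-\mathbb E_q\tilde F_{Y'}(\langle\bar\theta,V\rangle)
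$$
has mean $\mathbb E_PF_Y(\langle\theta,X\rangle)$, and its bias is at most $\pi/(2N)$. Since $\varepsilon=O(k)$, we also have $1\le1/\gamma=O(\varrho_\beta\sqrt k)$.

For evaluation, take $N=\lfloor\sqrt{(1-\beta)\log n}/\varrho_\beta\rfloor$. Then $N=o(\sqrt n)$ and $D\le n^{(1-\beta)/2}$. The standard deviation of $\hat L(\theta)$ is at most $2(4+9D/N)/\sqrt n=o(1/N)$, which proves the first claim.

For fitting, take $N=\lfloor\sqrt{\log n}/(2\varrho_\beta)\rfloor$, so that $D\le n^{1/8}$. As $\mathbb E\|V_i\|^2\le2/\gamma^2$, symmetrization and the contraction principle [17] give
$$
\mathbb E\sup_{\|\theta\|\le1}\big|\hat L(\theta)-\mathbb E\hat L(\theta)\big|\le\frac{CD}{\gamma\sqrt n}=O(\varrho_\beta n^{-1/8})=o(1/N).
$$
A minimizer of $\hat L$ thus has expected excess risk at most $(\pi+o(1))/N$. ∎

### 4.3 Proof of Theorem 2

Let $\alpha(a)=\frac12\log\frac1{1-a^2}$, so that $e^{2\alpha(a)}-1=a^2/(1-a^2)$. By Lemma 1, an $\varepsilon$-locally private protocol is $(a,e^{-\Omega(k)})$-protected whenever $\limsup\varepsilon/k<\alpha(a)$.

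Since $\varrho_\beta^{-2}=k(e^{2(1-\beta)\varepsilon/k}-1)$, Proposition 2 with $\beta\downarrow0$ gives the upper bounds in (ii). Taking $\varepsilon=(1-\beta)\alpha(a)k$ gives those in (i). Proposition 1 gives the lower bounds in (i).

For the lower bounds in (ii), pass to a subsequence on which $\varepsilon/k\to\alpha_0$.

If $\alpha_0>0$, apply Proposition 1 with $\alpha(a)>\alpha_0$ and let $\alpha(a)\downarrow\alpha_0$.

If $\alpha_0=0$, fix $\alpha_1>0$ and restrict the data to a subspace of dimension $\lceil\varepsilon/\alpha_1\rceil$. Projecting $\hat\theta$ onto this subspace does not change its risk. The previous case then gives the bounds with $\varrho^{-2}=\varepsilon(e^{2\alpha_1}-1)/\alpha_1$. Letting $\alpha_1\downarrow0$ gives $\varrho^{-2}=2\varepsilon$, as required. ∎

## 5 Discussion and conclusion

Protection against reconstruction was introduced as a consequence of differential privacy, and it places no bound on likelihood ratios or mutual information. Nevertheless it forces a definite amount of Gaussian noise along a random direction, and that amount determines what one-shot protocols can learn about linear models.

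Our constants are large, so these results are asymptotic and should not be used to set privacy parameters. They also say nothing about an attribute chosen with knowledge of the mechanism. We do not know the best dependence of $\delta$ on $p$, for which Theorem 1 and example (iii) leave a gap. A bound polynomial in $p$ would replace $\log^3n$ by $\log n$ in Theorem 2. The exact constant for $\mathfrak R$ also remains open.

## A Technical proofs

### A.1 Proof of Lemma 3

Let $X\sim\mu$ and $\bar X=X-m$, and set
$$
v^2=1-\|m\|^2,\qquad\kappa^2=b^2-\|m\|^2,\qquad R=12\sqrt{J/\eta}.
$$
The hypotheses give
$$
\kappa R\ge8\sqrt J,\qquad16JR^4\le t. \tag{4}
$$
Since $\|X\|=1$, we have $\|\bar X\|^2=v^2-2\langle m,\bar X\rangle$. Consider the entire function
$$
\Gamma_w(\zeta)=\mathbb E_X\exp\big(\zeta\langle w,\bar X\rangle-\zeta^2v^2/2\big)=\sum_{j\ge0}\alpha_j(w)\zeta^j .
$$
Its coefficients are real, and $\alpha_0=1$.

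**Step 1: a moment bound.** We claim that
$$
\mathbb E|\Gamma_W(\zeta)|^{2J}\le e^J\qquad\text{for }|\zeta|\le R. \tag{5}
$$
Let $\bar X_1,\dots,\bar X_{2J}$ be independent copies of $\bar X$. For fixed signs $e_j$, put $S_l=\sum_{j\le l}e_j\bar X_j$ and $D_l=\|S_l\|^2-lv^2$. Then
$$
D_l-D_{l-1}=2\langle e_lS_{l-1}-m,\bar X_l\rangle,\qquad\|e_lS_{l-1}-m\|^2\le2(D_{l-1}+l).
$$
Condition on the first $l-1$ copies and use $t$-concentration. For real $\lambda$, this gives
$$
\mathbb E\,e^{\lambda D_l/2}\le e^{l\lambda^2/t}\,\mathbb E\,e^{(\lambda+2\lambda^2/t)D_{l-1}/2}.
$$
Iterate from $l=2J$, starting with $|\lambda|\le R^2$. While the parameter is at most $2R^2$ in absolute value, each step changes it by at most $8R^4/t$. By (4), the total change is at most $1\le R^2$, so the parameter stays in that range. Each prefactor is then at most $e^{8JR^4/t}\le e^{1/2}$. Since $D_0=0$,
$$
\mathbb E\,e^{\lambda D_{2J}/2}\le e^J\qquad\text{for }|\lambda|\le R^2. \tag{6}
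$$

Now let $\zeta=x+iy\ne0$. Expand $\Gamma_W(\zeta)^J\Gamma_W(\bar\zeta)^J$ using the $2J$ copies, integrate over $W$, and take absolute values. We obtain
$$
\mathbb E|\Gamma_W(\zeta)|^{2J}\le\mathbb E\exp\Big(\frac{x^2}2D-\frac{y^2}2D'\Big)
\le\frac{x^2}{|\zeta|^2}\,\mathbb E\,e^{|\zeta|^2D/2}+\frac{y^2}{|\zeta|^2}\,\mathbb E\,e^{-|\zeta|^2D'/2}.
$$
Here $D$ is $D_{2J}$ with all signs positive, and $D'$ is $D_{2J}$ with $J$ signs of each kind. The bound (6) proves (5).

Call $w$ *good* if the average of $|\Gamma_w|$ over the circle $|\zeta|=R$ is at most $3$. By (5) and the inequalities of Jensen and Markov, $W$ is good with probability at least $1-e^{-J}$. For good $w$, Cauchy's formula gives
$$
|\alpha_j(w)|\le3R^{-j}\qquad\text{for all }j. \tag{7}
$$

**Step 2: a nearly positive mixing density.** Let $H_j(s)=\mathbb E(s+iG)^j$, with $G$ standard normal, be the Hermite polynomials. They satisfy
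$$
\int H_j^2\varphi=j!,\qquad\int e^{ius}H_j(s)\varphi(s)\,ds=(iu)^je^{-u^2/2}.
$$
For good $w$, define
$$
\Pi_w(s)=\sum_{j=0}^J\alpha_j(w)\kappa^{-j}H_j(s),
$$
so that $\int\Pi_w\varphi=1$.

For $|s|\le\sqrt J$ and $1\le j\le J$, Minkowski's inequality gives $|H_j(s)|\le(|s|+\sqrt j)^j\le(2\sqrt J)^j$. By (4) and (7),
$$
|\Pi_w(s)-1|\le3\sum_{j\ge1}4^{-j}=1,
$$
so $\Pi_w\ge0$ on $[-\sqrt J,\sqrt J]$. Similarly, $\|\Pi_w\|_{L^2(\varphi)}\le1+3\sum_{j\ge1}8^{-j}\le2$. By Cauchy–Schwarz, the negative part of $\Pi_w\varphi$ has mass at most $2\,\mathbb P(|G|>\sqrt J)^{1/2}\le2e^{-J/4}$.

For good $w$, let $\nu_w$ be the law of $\langle w,m\rangle+\kappa S$, where $S$ has density proportional to $\Pi_w^+\varphi$. For other $w$, let $\nu_w$ be the point mass at $0$. The second-moment bound in the lemma follows from $\int s^2\Pi_w^+\varphi\le2\sqrt3$.

Write $\Gamma_w^{\le J}$ for the Taylor polynomial of $\Gamma_w$ of degree $J$. Removing the negative part and renormalizing changes $\Pi_w\varphi$ by at most $4e^{-J/4}$ in $L^1$. Hence, for good $w$ and all real $\xi$,
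$$
\Big|\hat\nu_w(\xi)-e^{i\xi\langle w,m\rangle-\kappa^2\xi^2/2}\,\Gamma_w^{\le J}(i\xi)\Big|\le4e^{-J/4}. \tag{8}
$$

**Step 3: frequencies $|\xi|\le R/2$.** Since $v^2=\kappa^2+1-b^2$,
$$
e^{(1-b^2)\xi^2/2}\hat\mu_w(\xi)=e^{i\xi\langle w,m\rangle-\kappa^2\xi^2/2}\,\Gamma_w(i\xi).
$$
For good $w$, (7) gives $|\Gamma_w(i\xi)-\Gamma_w^{\le J}(i\xi)|\le3\cdot2^{-J}$. By (5) and Cauchy–Schwarz, the remaining $w$ contribute at most $Ce^{-J/2}$ to the expectation of $1+|\Gamma_W(i\xi)|$. Together with (8), these bounds yield
$$
\mathbb E\big|e^{(1-b^2)\xi^2/2}\hat\mu_W(\xi)-\hat\nu_W(\xi)\big|\le Ce^{-J/4}.
$$
This implies both inequalities in (3), the second because $\mathbb E\hat\mu_W(\xi)=e^{-\xi^2/2}$.

**Step 4: frequencies $|\xi|>R/2$.** Here $\kappa^2\xi^2\ge16J$, and we show that every term in (3) is small. First, $e^{-b^2\xi^2/2}\le e^{-8J}$.

Next, for good $w$, (4) and (7) give
$$
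|\Gamma_w^{\le J}(i\xi)|\le6\,(2|\xi|/R)^J\le6e^{4J\xi^2/R^2}\le6e^{\kappa^2\xi^2/16}.
$$
By (8), it follows that $\mathbb E|\hat\nu_W(\xi)|\le Ce^{-J/4}$.

Finally, let $X'$ be an independent copy of $X$. Then
$$
\mathbb E|\hat\mu_W(\xi)|^2=\mathbb E\,e^{-\xi^2(1-\langle X,X'\rangle)}.
$$
We have $1-\|m\|\ge v^2/2\ge\eta/4$. Thus $1-\langle X,X'\rangle\ge\eta/8$ unless $\langle\bar X,X'\rangle>\eta/8$. By $t$-concentration, the latter event has probability at most $e^{-t\eta^2/128}\le e^{-4J}$. As $\xi^2\eta/8\ge4J$, we conclude that $\mathbb E|\hat\mu_W(\xi)|^2\le2e^{-4J}$. This proves (3). ∎

### A.2 Proof of Proposition 1

Fix $b\in(a,1)$ and let $\tau=\sqrt{1-b^2}/b$. Under our assumptions, the error in Theorem 1 is $\delta=n^{-\omega(1)}$.

For finite measures, let $\mathsf H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The distance $\mathsf H$ does not increase under Markov kernels, and $\mathsf H^2(\mu,\nu)\le\|\mu-\nu\|_1$. Normalizing both measures multiplies $\mathsf H^2$ by at most $4/\|\mu\|_1$. For probability measures, $\mathsf H^2$ is subadditive over products and bounds the squared total variation distance.

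**Two populations.** Fix a width $\varsigma>0$ and bounded Lipschitz functions $h_0,h_1\ge0$. Let $T$ be a constant multiple of $\sqrt{\log n}$, and define
$$
f_j(s)=h_j(Ts)\varphi_\varsigma(s),\qquad g_j=\chi f_j/\varphi .
$$
Here $\chi$ equals $1$ for $|s|\le3\varsigma\sqrt{\log n}$ and decreases linearly to $0$ over a further unit interval. Then $g_j$ is $n^{O(1)}$-Lipschitz, and $\|g_j\varphi-f_j\|_1=O(n^{-4})$. Both of our choices below satisfy $\int f_j=\Omega(1/T)$.

Let $P_{j,w}$ be the distribution on the sphere with density proportional to $g_j(\langle w,x\rangle)$. Call $w$ *typical* if $|\|w\|^2/k-1|\le k^{-1/3}$. The vector $W$ is typical with probability tending to one.

For uniform $X$, the density of $\langle w,X\rangle$ is proportional to $(1-s^2/\|w\|^2)_+^{(k-3)/2}$. On the support of $\chi$ we have $s^2=O(\log n)=o(k^{1/3})$. There the density equals $(1+o(1))\varphi(s)$, uniformly over typical $w$. Hence the normalizing constant of $P_{j,w}$ is $(1+o(1))\int f_j$, and
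$$
\text{under }P_{j,w},\quad\langle w,X\rangle\text{ has density }(1+o(1))\,\chi f_j\Big/\!\int f_j . \tag{9}
$$

Apply Corollary 1 to $Z=M_i(X,0)$ with $X$ uniform. The triangle inequality gives
$$
\mathsf H^2(Q_{g_0},Q_{g_1})\le3\,\mathsf H^2(f_0*\varphi_\tau,f_1*\varphi_\tau)+O(n^{-4}).
$$
The left side is the average over $W$ of the squared distance between the unnormalized laws of user $i$'s message under $P_{0,W}$ and $P_{1,W}$. Restrict this average to typical $W$, normalize, sum over users, and average over the public randomness. We find a typical $w$ for which the two transcripts satisfy
$$
\mathrm{TV}^2=O\!\left(\frac n{\int f_0}\Big[\mathsf H^2(f_0*\varphi_\tau,f_1*\varphi_\tau)+n^{-4}\Big]\right). \tag{10}
$$
By convexity of $\mathsf H^2$, the same bound holds if both populations are mixed with a common component.

Set $r=\sqrt{k(1+k^{-1/3})}$ and $\theta_w=w/r$, so that $\|\theta_w\|\le1$. To evaluate (10), let $\tau_0^2=\tau^2\varsigma^2/(\tau^2+\varsigma^2)$. Gaussian conditioning gives, with $G$ standard normal,
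$$
(f_j*\varphi_\tau)(u)=\varphi_{\sqrt{\varsigma^2+\tau^2}}(u)\ \mathbb E\,h_j\Big(T\Big[\frac{\varsigma^2u}{\varsigma^2+\tau^2}+\tau_0G\Big]\Big). \tag{11}
$$
The expectation damps a frequency $\xi$ of $h_j$ by the factor $e^{-\xi^2\tau_0^2T^2/2}$.

**Evaluation.** Fix $\beta\in(0,1)$. Let $h_0$ be smooth and $2\pi$-periodic, with mean $1$, and supported within distance $\beta$ of $2\pi\mathbb Z$. Let $h_1=h_0(\cdot-\pi)$, and take $T^2=(1+\beta)\log n/\tau_0^2$.

The Fourier series of $h_j$ converges absolutely, so the expectation in (11) is $1+O(n^{-(1+\beta)/2})$, uniformly in $u$. Therefore $\int f_j\to1$ and $\mathsf H^2(f_0*\varphi_\tau,f_1*\varphi_\tau)=O(n^{-1-\beta})$. By (10), $\mathrm{TV}\to0$.

Give every record the label $0$, and use the loss
$$
\ell(s,y)=\frac{\operatorname{dist}(Trs,\,2\pi\mathbb Z)}{Tr}.
$$
The risk of $\theta_w$ is at most $\beta/(Tr)$ under $P_{0,w}$ and at least $(\pi-\beta)/(Tr)$ under $P_{1,w}$. Le Cam's two-point bound gives
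$$
\mathfrak E\ge(1-o(1))\frac{\pi-2\beta}{2Tr}.
$$
Letting $\beta\downarrow0$, $\varsigma\to\infty$, and $b\downarrow a$ proves the first claim.

**Fitting.** Take $\varsigma=\tau$ and $T=3\sqrt{\log n}/\tau$, and let
$$
\Psi(s)=\Big(\frac{\sin(s/4)}{s/4}\Big)^4,\qquad h_0=(1+\cos2s)\Psi,\qquad h_1=(1-\cos2s)\Psi .
$$
The function $\Psi$ is the characteristic function of a sum of four independent uniform variables on $[-\frac14,\frac14]$. Thus $h=h_0-h_1$ has a nonnegative Fourier transform supported on $1\le|\xi|\le3$, and $h(0)=2$. By (11),
$$
\|f_0*\varphi_\tau-f_1*\varphi_\tau\|_1\le2e^{-\tau^2T^2/4}=2n^{-9/4}.
$$
Since $\int f_j=\Theta(1/T)$, (10) again gives $\mathrm{TV}\to0$.

Because $\hat h(0)=0$, we have $\int h_0=\int h_1$. The identity $|s|=\frac1\pi\int(1-\cos\xi s)\,\xi^{-2}d\xi$ shows that
$$
c_1:=\frac{\int|s|\,(h_1-h_0)\,ds}{\int h_0}=\frac{\int\hat h(\xi)\,\xi^{-2}\,d\xi}{\pi\int h_0}>0 .
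$$
Let $A_j(\theta)=\mathbb E_{P_{j,w}}|\langle\theta,X\rangle|$. By (9) and dominated convergence,
$$
\Delta:=A_1(\theta_w)-A_0(\theta_w)=\frac{c_1+o(1)}{Tr}.
$$
Define $u=\frac12\sum_j\mathbb E_{P_{j,w}}[\operatorname{sign}(\langle w,X\rangle)X]$. Then $\|u\|\le1$, and $A_0(\theta)+A_1(\theta)\ge2\langle\theta,u\rangle$ for all $\theta$, with equality at $\theta_w$.

In population $j$, let a record have label $0$ and law $P_{j,w}$ with probability $\frac12$. Otherwise, let it have label $1$ and a fixed law on the sphere with mean $u$. Under the loss $|s-y|$, the risk on the unit ball is
$$
L_j(\theta)=\tfrac12\big(1+A_j(\theta)-\langle\theta,u\rangle\big).
$$
Thus $L_0+L_1\ge1$ everywhere, while $L_1(0)=\frac12$ and $L_0(\theta_w)=\frac12-\frac\Delta4$. The two excess risks of any $\theta$ therefore sum to at least $\Delta/4$. Le Cam's bound gives
$$
\mathfrak R\ge(1-o(1))\frac\Delta8=\Big(\frac{c_1}{24}-o(1)\Big)\frac{\tau}{\sqrt{k\log n}} .
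$$
Letting $b\downarrow a$ completes the proof. ∎
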